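# A Randomized Interior Point Method for Exact Linear Programming in $\tilde O(m^2\log(n\bar\chi^*_A))$ Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

Vavasis and Ye showed that a linear program with $m$ variables and $n$ inequality constraints can be solved exactly in a number of interior point iterations that depends only on the coefficient matrix $A$. Their bound and its published refinements grow polynomially with $n$. We give a randomized method, in the real-number model, whose answer is always correct and whose expected number of iterations is
$$O\big(m^2\log(2m)\log(2n)\log(2n\bar\chi^*_A)\big).$$
Here $\bar\chi^*_A$ is the scaling-invariant form of their condition number. An iteration costs $O(nm^2+n\log n)$ operations. If the program has an optimal solution, the same bound can be attained with $\bar\chi^*_A$ replaced by a parameter that involves only the vertices of the feasible region and can be arbitrarily smaller. The main new tool is a "trimmed least squares" step, which passes many near-degeneracies at once.

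## 1 Interior point methods with many constraints

This paper concerns the linear program
$$\text{minimize } b^Ty\quad\text{subject to } A^Ty\ge c \tag{1}$$
and the associated primal problem
$$\text{maximize } c^Tx\quad\text{subject to } Ax=b,\ x\ge0. \tag{2}$$
The real $m\times n$ matrix $A$ has rank $m\ge1$ and columns $a_1,\dots,a_n$. Arithmetic operations, comparisons, square roots and uniform draws from $[0,1]$ have unit cost. The notation $\tilde O$ hides powers of $\log n$.

For integer $A$, Tardos [15] bounded the number of operations needed to solve (1) without reference to $b$ and $c$. Vavasis and Ye [18] did so for real $A$, using an interior point method with layered least squares steps. The journal version of their bound is $O(n^{3.5}\log(\bar\chi_A+n))$ iterations. Dadush, Huiberts, Natura and Végh [6] improved this to $O(n^{2.5}\log n\log(\bar\chi^*_A+n))$. Both parameters are defined in Section 3. Later methods [1, 7] are analyzed in terms of the number of line segments needed to approximate the central path.

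Dadush, Natura and Végh [8] instead reduce (1) to $O(nm)$ approximate solves. If each solve is charged only the iteration count of Lee and Sidford [12], the total is $\tilde O(nm^{1.5}\log(n\bar\chi^*_A))$. Clarkson's reduction [3] to $O(m\log n)$ problems with $O(m^2)$ constraints then gives $\tilde O(m^{4.5}\log(n\bar\chi^*_A))$.

We prove that
$$O\big(k^2\log(2k)\log(2n)\log(2n\bar\chi^*_A)\big),\qquad k=\min(m,n-m)\ge1, \tag{3}$$
iterations suffice in expectation (Theorem 4). An iteration consists of at most two weighted least-squares problems and linear algebra of the same order. No starting point or estimate of $\bar\chi^*_A$ is required. Unlike the methods of [6, 18], ours is randomized. The bound (3) is smaller than that of [6] by a factor $\Omega(\sqrt n/\log n)$ for every shape of $A$, and the gain is largest when $n\gg m$.

We also weaken the dependence on conditioning. If (1) has an optimal solution, then (3) can be attained with $m$ in place of $k$ and with a parameter $\bar\chi_{A,c}$ in place of $\bar\chi_A^*$ (Theorem 3). This parameter ignores every basis that does not define a vertex.

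Two other lines of work should be compared. Dadush, Végh and Zambelli [9] solve (1) with $O(m^2\log(m/\delta))$ separation queries, but their condition number $\delta$ depends on $c$ as well as $A$. In 2026 OpenAI gave a strongly polynomial algorithm for linear programming; see Li, Tang and Fang [13], who reduce its cost to $O(mn^2+n^{50})$ operations in our notation. Those algorithms need no condition number. Ours needs one and uses $\tilde O(nm^4\log(n\bar\chi^*_A))$ expected operations, so neither result contains the other.

An informal example shows where the saving comes from. Minimize a single variable $y$ subject to $y\ge-\epsilon_i$, where $\epsilon_1\gg\epsilon_2\gg\dots\gg\epsilon_{n-1}>\epsilon_n=0$. When $\epsilon_j\ll y\ll\epsilon_{j-1}$, constraints $j,\dots,n$ all look active. The error of a least-squares fit to them is governed by $\epsilon_j$, so a step toward the fit disposes of only one constraint. A fit to one of them, chosen at random, typically disposes of a constant fraction. In dimension $m$ we fit a sample of $O(m\log m)$ constraints, drop the constraints that this fit leaves most slack, and fit the rest. We call this a *trimmed least squares* (TLS) step.

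Several ingredients are borrowed. Our barrier is a variational form of the Lewis-weight barrier [4, 12], and reducing a potential in homogeneous variables goes back to Karmarkar [11]. Trimming is a standard device of robust regression [14], and sampling rows by such weights is also standard [4]. Fixing one constraint per round is Tardos' scheme; for its use with perturbed objectives see [2, 5, 10]. Restricting the condition number to feasible bases follows Dadush and Hähnle [5], whose bounds are polynomial in that number. What is new is the TLS step, and the proof that it lowers a potential whose range does not depend on the magnitudes in $c$.

Sections 2 and 3 introduce the potential and the condition numbers. Sections 4–6 present and analyze an algorithm for problems whose optimal basis is well conditioned. Section 7 produces such problems by perturbation, and Section 8 proves the main theorems. Section 9 gives applications.

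## 2 The potential function

Unmarked norms are 2-norms, and $e$ is the vector of ones. A *basis* is a set $B$ of $m$ indices such that $A_B$ is nonsingular. It determines $y^B=A_B^{-T}c_B$ and the vector $x^B$ that equals $A_B^{-1}b$ on $B$ and zero elsewhere. The basis is *feasible* if $A^Ty^B\ge c$. It is *optimal* if, in addition, $x^B\ge0$.

We use the constants
$$q=2\lceil\log_2 8n\rceil\ge6,\qquad \ell=\lceil\log_2 4m\rceil\ge2,\qquad \delta=\frac1{4q},\qquad \gamma=\frac1{1200}.$$

A *state* is a triple $(y,\theta,T)$ in which $\theta\ge0$, $T$ is a nonsingular $m\times m$ matrix, and $s=A^Ty-\theta c>0$. For $\theta>0$ the point $y/\theta$ is interior to (1), and $1/\theta$ serves as the barrier parameter. Put
$$v_i=T^Ta_i/s_i,\qquad w_i=\|v_i\|^q.$$
The ellipsoid $\{y+Td:\|d\|\le1\}$ satisfies the $i$th homogenized constraint exactly when $\|v_i\|\le1$. If (1) has optimal value $z^*$, define
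$$\Phi=b^Ty-\theta z^*-\ln|\det T|+\frac1q\sum_i w_i. \tag{4}$$
The algorithm never evaluates $\Phi$.

Through Section 6, except in Section 3, we assume that a vector $h$ is given with $A^Th=e$ and $\beta=b^Th>0$. In particular no $a_i$ is zero. With $R=\max_i\|a_i\|$, the starting state is
$$y=h/\beta,\qquad\theta=0,\qquad T=I/(2R\beta). \tag{5}$$

**Lemma 1.** *Suppose $B$ is an optimal basis with $x^B_i>0$ for all $i\in B$. Then the potential of (5) exceeds that of any other state by at most*
$$\Lambda=\ln\frac{(2R\beta)^m}{|\det A_B|\prod_{i\in B}x^B_i}. \tag{6}$$

PROOF. At (5) we have $\|v_i\|\le1/2$, so $\Phi\le1+m\ln(2R\beta)+1/q$. At any state, $b^Ty-\theta z^*=\sum_{i\in B}x^B_is_i$. Hadamard's inequality gives $|\det T||\det A_B|\le\prod_{i\in B}s_i\|v_i\|$. Hence
$$\Phi\ge\ln|\det A_B|+\sum_{i\in B}(x^B_is_i-\ln s_i)+\sum_{i\in B}\big(\|v_i\|^q/q-\ln\|v_i\|\big).$$
A term of the first sum is at least $1+\ln x^B_i$, and a term of the second is at least $1/q$. ∎

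Since $\beta=e^Tx^B$ and $|\det A_B|\le R^m$, we have $\Lambda\ge m\ln2$.

Write $\hat v_i=v_i/\|v_i\|$. For weights $\omega\ge0$, set
$$H=\sum_iw_i\hat v_i\hat v_i^T,\qquad g=T^Tb-\sum_iw_iv_i,\qquad G(\omega)=\sum_i\omega_iv_iv_i^T.$$
Call a state *round* if $\nu=\|I-H\|_F\le1/2$, and *centered* if it is round and $\|g\|\le\gamma$. The next three lemmas show that a short gradient step lowers $\Phi$ at any state that is not centered.

**Lemma 2.** *If $\nu>1/2$, then the* shape step *$T:=T(I+E)$, where $E=(I-H)/(20q\nu)$, lowers $\Phi$ by at least $1/(80q)$.*

PROOF. Let $\eta=\|E\|_F=1/(20q)$. Then $-\ln\det(I+E)\le-\operatorname{tr}E+\eta^2$. The step multiplies $w_i$ by $(1+t)^{q/2}$, where $t=2\hat v_i^TE\hat v_i+\|E\hat v_i\|^2$ satisfies $|t|\le3\|E\hat v_i\|\le3\eta$. Using $1+t\le\exp(t)$, and $\exp(x)\le1+x+x^2$ for $x\le1$, we get
$$\frac{(1+t)^{q/2}-1}{q}\le\frac t2+\frac{qt^2}4\le\hat v_i^TE\hat v_i+3q\|E\hat v_i\|^2.$$
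Multiply by $w_i$ and sum. As $\|H\|\le1+\nu\le3\nu$, the change in $\Phi$ is at most
$$-\operatorname{tr}(E(I-H))+\eta^2+3q\|H\|\eta^2\le-\eta\nu+(2+9q)\eta^2\nu\le-\eta\nu/2.\qquad∎$$

**Lemma 3.** *At a round state, $\|v_i\|\le2$ for all $i$, the total weight $W=\sum_iw_i$ lies in $[m/2,3m/2]$, and $I/8\preceq G(w)\preceq6I$.*

PROOF. We have $I/2\preceq H\preceq3I/2$. This bounds $W=\operatorname{tr}H$ and gives $w_i\le3/2$. Thus $\|v_i\|\le2$ and $G(w)\preceq4H$. The indices with $\|v_i\|^2<1/2$ have total weight at most $n2^{-q/2}\le1/8$. Therefore $G(w)\succeq\frac12(H-I/8)\succeq I/8$. ∎

Multiplying $s_i$ by $1+t$ changes the last term of (4) by $w_i\phi(t)$, where $\phi(t)=((1+t)^{-q}-1)/q$. For $t\ge-\delta$, Bernoulli's inequality shows that $(1+t)^{q+1}$ and $(1+t)^{q+2}$ are at least $1/3$. So $\phi''\le3(q+1)\le4q$ there, and
$$|\phi'(t)|\le3,\quad\phi(t)\le-t+2qt^2\quad(t\ge-\delta);\qquad\phi(t)\le-\tfrac12\min(t,\delta)\quad(t\ge0). \tag{7}$$
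The last inequality also uses that $\phi$ is decreasing.

**Lemma 4.** *At a round state with $\|g\|>\gamma$, the* centering step *$y:=y+Td$, where $d=-\gamma g/(24q\|g\|)$, keeps $s>0$ and lowers $\Phi$ by at least $\gamma^2/(48q)$.*

PROOF. The step multiplies $s_i$ by $1+v_i^Td$, and $|v_i^Td|\le\delta$. By (7) and Lemma 3, the change in $\Phi$ is at most
$$g^Td+2q\,d^TG(w)d\le-\gamma\|d\|+12q\|d\|^2=-\gamma^2/(48q).\qquad∎$$

## 3 The parameters $\bar\chi_A$, $\bar\chi^*_A$ and $\bar\chi_{A,c}$

The matrix $A_B^{-1}A$ is the *tableau* of the basis $B$. The parameter of [18] satisfies $\bar\chi_A=\max_B\|A_B^{-1}A\|$ (see [16]), and we take this as its definition. Let $\bar\chi_A^*$ be the infimum of $\bar\chi_{AD}$ over positive diagonal matrices $D$. If (1) is feasible, define
$$\bar\chi_{A,c}=\max\{\|A_B^{-1}A\|:B\text{ is a feasible basis}\}.$$
If (1) is infeasible, put $\bar\chi_{A,c}=\bar\chi_A$.

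Let $\kappa_A$ be the largest absolute value of an entry in any tableau. Then
$$\kappa_A\le\bar\chi_A\le n\kappa_A,\qquad\bar\chi_{A,c}\le\bar\chi_A. \tag{8}$$
Pivoting on a nonzero entry inverts it, so all nonzero tableau entries have absolute value in $[1/\kappa_A,\kappa_A]$.

The ratio $\bar\chi^*_A/\bar\chi_{A,c}$ is unbounded. Take the perturbed square
$$A=\begin{pmatrix}1&0&-1&\epsilon\\0&1&\epsilon&-1\end{pmatrix},\qquad c=(0,0,-1,-1)^T.$$
The bases $\{1,3\}$ and $\{2,4\}$ are infeasible, so $\bar\chi_{A,c}\to\sqrt2$ as $\epsilon\to0^+$. In the tableau $N$ of $\{1,2\}$, the ratio $N_{13}N_{24}/(N_{14}N_{23})=\epsilon^{-2}$ is unaffected by column scaling. Hence $\bar\chi_A^*\ge\epsilon^{-1/2}$.

A nearly optimal scaling is computed in [6] with $O(m^2n^2+n^3)$ operations. We use a cruder variant of that idea whose cost is linear in $n$.

**Lemma 5.** *A positive diagonal $D$ with $\kappa_{AD}\le(\bar\chi^*_A)^5$ can be found in $O(nm^2)$ operations.*

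PROOF. Compute one tableau $N=A_B^{-1}A$. Join $i\in B$ to $j\notin B$ when $N_{ij}\ne0$, and take a breadth-first spanning forest of this graph. Scaling by $D=\operatorname{diag}(d)$ turns $N_{ij}$ into $N_{ij}d_j/d_i$. Choose the unique $d>0$ that equals 1 at the roots and gives every forest entry absolute value 1.

We first show that $\kappa_{AD}\le\kappa_A^5$. Consider a forest path of odd length from a root to $j$. It has no chords, so the minor of $N$ on its vertices is, up to sign, the product of the entries on its odd-numbered edges. The minor on its interior vertices is likewise the product over its even-numbered edges. The ratio of the two minors is therefore $\pm d_j^{\pm1}$.

Up to sign and the common factor $\det A_B$, these minors are the determinants of two bases that differ by one exchange. By Cramer's rule their ratio is, up to sign, a nonzero tableau entry. Hence $d_j\in[\kappa_A^{-1},\kappa_A]$. A path of even length contributes one more entry, so every $d_j$ lies in $[\kappa_A^{-2},\kappa_A^2]$. This gives the claim.

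Now let $D'$ be any positive diagonal matrix. No tableau has a nonzero entry between different components of the graph. We may therefore rescale $D'$ on each component, without changing $\kappa_{AD'}$, so that it equals 1 at the roots. Applied to $AD'$, the procedure then produces the same matrix $AD$. Thus $\kappa_{AD}\le\kappa_{AD'}^5\le\bar\chi_{AD'}^5$. ∎

## 4 Trimmed least squares

Given a state and weights $\omega\ge0$, let $y(\omega)$ be a minimizer over $z$ of
$$\sum_i\omega_i\Big(\frac{a_i^Tz-c_i}{s_i}\Big)^2,$$
and let $r_i(\omega)=(a_i^Ty(\omega)-c_i)/s_i$. The trimmed interior point algorithm is as follows.

**Algorithm TIP**

*Input:* $A,b,c$, and $h$ with $A^Th=e$, $b^Th>0$.

Start from (5). In each iteration, take a shape step if the state is not round, and a centering step if it is round but not centered. At a centered state, take the following TLS step.

1. *Sample.* Draw $384m\ell$ indices independently, choosing $i$ with probability $w_i/W$. Put $\pi=W/(384m\ell)$. Let $\tilde w_i$ be $\pi$ times the number of draws of $i$, and compute $\tilde r=r(\tilde w)$.
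2. *Trim.* Go through the indices in order of nonincreasing $\tilde r_i$, removing weight from $w$ until exactly $\gamma$ has been removed. The last index may lose only part of its weight. Call the remaining weights $w'$.
3. *Fit.* Compute $y'=y(w')$, $r=r(w')$ and
$$\sigma=\max\Big(\max_{i:\,w'_i>0}r_i,\ \max_i(-r_i)\Big)\ge0.$$
4. If $\sigma=0$, halt with $y'$ and the vector $x$ of (10) below.
5. Otherwise put $\lambda=\delta/\sigma$, and update $y:=y+\lambda y'$ and $\theta:=\theta+\lambda$.

Step 2 ensures that
$$w_i'<w_i\ \text{ and }\ w'_j>0\quad\Longrightarrow\quad\tilde r_i\ge\tilde r_j. \tag{9}$$
By Lemma 3,
$$G(w')\succeq(1/8-4\gamma)I\succeq I/16,\qquad \frac1{768\ell}\le\pi\le\frac1{256\ell}\le\frac1{512}.$$
Step 5 multiplies $s_i$ by $1+\lambda r_i\ge1-\delta$, so it produces a state. The slack of a fully trimmed constraint may grow by an arbitrarily large factor, which is what permits long steps.

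The algorithm is well defined, and the next lemma holds, whether or not (1) is known to have a solution.

**Lemma 6.** *If $\sigma=0$, then $y'$ is optimal for (1), and an optimal solution of (2) is*
$$x_i=\frac{w'_i(1+v_i^Td)}{s_i},\qquad d=G(w')^{-1}\Big(T^Tb-\sum_jw_j'v_j\Big). \tag{10}$$

PROOF. The point $y'$ is feasible, and every constraint with $w_i'>0$ is tight at it. The vector in parentheses equals $g+\sum_j(w_j-w'_j)v_j$, so its norm is at most $3\gamma$. Thus $|v_i^Td|\le96\gamma<1$ and $x\ge0$. Also $T^TAx=\sum_iw_i'v_i+G(w')d=T^Tb$. Complementary slackness finishes the proof. ∎

## 5 On the progress of the TLS step

Fix a centered state and an optimal solution $y^*$ of (1). Put
$$u_i=(a_i^Ty^*-c_i)/s_i\ge0.$$
The $u_i$ are unknown and may differ enormously in size. Three lemmas prepare the first main theorem.

**Lemma 7.** *Suppose $G(\omega)\succeq I/16$, and write $y(\omega)=y^*+T\xi$. Then $r_i(\omega)=u_i+v_i^T\xi$, and*
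$$\|\xi\|\le32\sum_j\omega_ju_j,\qquad|r_i(\omega)-u_i|\le64\sum_j\omega_ju_j\quad\text{for all }i. \tag{11}$$

PROOF. The formula for $r_i(\omega)$ follows from the definitions. The normal equations $\sum_j\omega_jr_j(\omega)v_j=0$ give $\xi=-G(\omega)^{-1}\sum_j\omega_ju_jv_j$. Now use $u\ge0$ and $\|v_j\|\le2$. ∎

The next lemma holds for every outcome of the sampling.

**Lemma 8.** *Suppose $\sigma>0$, and let $U=\lambda\sum_iw_i'u_i$. Then Step 5 lowers $\Phi$ by at least*
$$\frac U4+\frac12\sum_i(w_i-w_i')\min(\lambda u_i,\delta). \tag{12}$$

PROOF. Write $y'=y^*+T\xi$, $\zeta_i=\lambda v_i^T\xi$ and $\rho_i=\lambda r_i=\lambda u_i+\zeta_i$. By (11), $\|\lambda\xi\|\le32U$ and $|\zeta_i|\le64U$. The step changes $b^Ty-\theta z^*$ by $\lambda b^TT\xi$. By the definition of $g$, the total change in $\Phi$ is
$$\lambda g^T\xi+\sum_iw_i'\big(\zeta_i+\phi(\rho_i)\big)+\sum_i(w_i-w_i')\big(\zeta_i+\phi(\rho_i)\big).$$
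The first term is at most $32\gamma U$.

In the second term, $|\rho_i|\le\delta$ whenever $w_i'>0$. The normal equations give $\sum_iw_i'\rho_i\zeta_i=0$, so
$$\sum_iw_i'\rho_i^2=\sum_iw_i'\rho_i\lambda u_i\le\delta U.$$
By (7), the second term is at most $-U+2q\delta U=-U/2$.

In the third term, both $\rho_i$ and $\lambda u_i$ are at least $-\delta$. So (7) gives
$$\zeta_i+\phi(\rho_i)\le4|\zeta_i|+\phi(\lambda u_i)\le256U-\tfrac12\min(\lambda u_i,\delta).$$
The weights $w_i-w_i'$ sum to $\gamma$. Since $288\gamma\le1/4$, adding the three estimates proves (12). ∎

Define
$$\Gamma(t)=\sum_iw_i\min(tu_i,\delta).$$
The decrease (12) is at least $\Gamma(\lambda)/4$. We next show that the sample usually estimates $u$ well at every step length for which this bound is weak.

We use the matrix Chernoff inequality [17, Theorem 1.1 and Remark 5.3]. Let $X$ be a sum of independent positive semidefinite $m\times m$ random matrices, each of norm at most $L$, and suppose $\mathbb EX\succeq\mu I$. Then $X\succeq\mu I/2$ with probability at least $1-m\exp(-\mu/(8L))$.

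**Lemma 9.** *With probability at least $1/2$, every $t\ge0$ with $\Gamma(t)\le\pi\delta/4$ satisfies $t|\tilde r_i-u_i|\le\delta/8$ for all $i$.*

PROOF. We have $\mathbb E\tilde w=w$. Apply the Chernoff inequality to $G(\tilde w)$ with $\mu=1/8$ and $L=4\pi$. Since $\mu/(8L)\ge\ell\ge\ln4m$, we get $G(\tilde w)\succeq I/16$ with probability at least $3/4$.

Let $\Gamma(t)\le\pi\delta/4$. By Markov's inequality, the event
$$\sum_i\tilde w_i\min(tu_i,\delta)<\pi\delta$$
has probability at least $3/4$. These events shrink as $t$ grows, so with probability at least $3/4$ they hold for all such $t$ together. A sampled index has $\tilde w_i\ge\pi$, so in this event no sampled term is truncated. Hence $t\sum_i\tilde w_iu_i<\pi\delta$.

When both conclusions hold, (11) gives $t|\tilde r_i-u_i|\le64\pi\delta\le\delta/8$. ∎

**Theorem 1.** *Suppose (1) has an optimal solution. A TLS step from a centered state never increases $\Phi$. With probability at least $1/2$, it either halts or lowers $\Phi$ by at least $\pi\delta/16=\Omega(1/(q\ell))$.*

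PROOF. The first statement follows from Lemma 8. For the second, assume the event of Lemma 9 and $\sigma>0$. We bound (12) from below in three cases.

CASE 1: $\Gamma(\lambda)>\pi\delta/4$. Then (12) is at least $\Gamma(\lambda)/4>\pi\delta/16$.

CASE 2: $U\ge\delta/256$. Then (12) is at least $\delta/1024\ge\pi\delta/16$.

CASE 3: neither holds. By (11), $|\lambda r_i-\lambda u_i|<\delta/4$ for all $i$, and so $\lambda r_i>-\delta/4$. Since $\lambda\sigma=\delta$, there must be an index $j$ with $w_j'>0$ and $\lambda r_j=\delta$. It has $\lambda u_j\ge3\delta/4$.

Lemma 9 applies with $t=\lambda$. Together with (9), it shows that every $i$ with $w_i'<w_i$ satisfies
$$\lambda u_i\ge\lambda\tilde r_i-\delta/8\ge\lambda\tilde r_j-\delta/8\ge\lambda u_j-\delta/4\ge\delta/2.$$
So (12) is at least $\gamma\delta/4\ge\pi\delta/16$. ∎

## 6 Complexity of Algorithm TIP

**Theorem 2.** *Suppose $A^Th=e$, and (1) has an optimal basis $B$ with $x_i^B>0$ for all $i\in B$. Then Algorithm TIP returns exact optimal solutions of (1) and (2) after an expected number of*
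$$O\big(\Lambda\log(2m)\log(2n)\big)$$
*iterations, where $\Lambda$ is given by (6). An iteration takes $O(nm^2+n\log n)$ operations.*

PROOF. By Lemmas 2 and 4 and Theorem 1, $\Phi$ never increases. Moreover, there is an $\epsilon_0=\Omega(1/(q\ell))$ such that each iteration, conditionally on the past, halts or lowers $\Phi$ by at least $\epsilon_0$ with probability at least $1/2$. By Lemma 1 this can happen at most $\Lambda/\epsilon_0+1$ times. So the expected number of iterations is at most $2(\Lambda/\epsilon_0+1)$. The output is optimal by Lemma 6.

An iteration forms the $v_i$, forms and solves a constant number of $m\times m$ systems, takes $n$ powers, draws the sample and sorts $n$ numbers. This gives the operation count. ∎

The vector $c$ enters this bound only by determining which basis is optimal.

## 7 Initialization

To use Theorem 2 we must supply $h$ and keep the basic entries of $x^B$ away from zero. One auxiliary problem does both.

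Call the data *normalized* if $AA^T=I$, $\|b\|=1$, and $b$ lies in $\operatorname{cone}(A)=\{Ax:x\ge0\}$. Then $\|a_i\|\le1$ and $\|A_B^{-1}\|=\|A_B^{-1}A\|$. The condition $AA^T=I$ can be arranged by row operations, which change no tableau.

Let $\chi\ge1$ be a guess for $\bar\chi_{A,c}$, and put $\epsilon=1/(8n^2\chi)$. Draw $(f,f_0)$ uniformly from $[0,\epsilon/m]^{m+1}$, and set
$$\tilde b=b+\epsilon Ae+f,\qquad M=3m\chi+f_0.$$
We have $\|f\|\le\epsilon$ and $\tilde b-b=A(\epsilon e+A^Tf)$. Hence
$$\tilde b\in\operatorname{cone}(A),\qquad\|\tilde b-b\|\le\epsilon(\sqrt n+1)\le\frac1{4n\chi}. \tag{13}$$
The auxiliary problem is
$$\text{minimize }\tilde b^Ty+M\tau\quad\text{subject to } A^Ty+\tau e\ge c,\ \ \tau\ge0. \tag{14}$$
Its matrix $\hat A$ has rank $m+1$, with columns $(a_i,1)$ and a column $(0,1)$ of index $0$. Its primal constraints are $Ax=\tilde b$, $e^Tx+x_0=M$ and $(x,x_0)\ge0$. It is always feasible, and we may take $h=(0,1)$.

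The matrix $\hat A$ may be far worse conditioned than $A$, a difficulty pointed out in [18, Section 8]. It does not affect us, because Theorem 2 refers to a single basis.

**Lemma 10.** *Consider a feasible problem of the form (1) in dimension $d$ whose matrix entries have absolute value at most 1. Let its objective be uniformly distributed in an axis-parallel cube $Q$ of side $L$ that lies in the cone of the columns. With probability at least $1/2$, there is an optimal basis all of whose basic variables are at least $\alpha=L/(12d^2)$.*

PROOF. Denote the matrix by $A$. Lower the right-hand side slightly and generically. Then each vertex has exactly one basis, and each of these bases is feasible for the original right-hand side. The open cones $C_B=\{A_Bx:x>0\}$ of these bases are disjoint and cover $Q$ up to a null set. A basis $B$ is optimal for every objective in $C_B$.

Order each basis, fix a position $j\in\{1,\dots,d\}$, and let
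$$E_B=Q\cap\{A_Bx:x>0,\ x_j<\alpha\}.$$
Translate $E_B$ by $t\alpha$ times the $j$th column of $A_B$, for $t=0,\dots,6d-1$. These translates lie in $C_B$, and they are pairwise disjoint over all $B$ and $t$. They also lie in the cube of side $L(1+1/d)$ concentric with $Q$, whose volume is less than $3L^d$. So $\bigcup_BE_B$ has probability at most $1/(2d)$. Sum over $j$. ∎

**Lemma 11.** *Let the data be normalized, and let $\chi\ge\bar\chi_{A,c}$.*

1. *Problem (14) has an optimal solution. If (1) is feasible, every optimal solution has $\tau=0$.*
2. *Let $(x,x_0)$ be primal optimal for (14) with $x_0=0$. Suppose its support $S$ indexes linearly independent columns of $\hat A$. Then the kernel of $A_S$ is spanned by a nonzero vector $p\ge0$.*
3. *An optimal basis $\hat B$ of (14) whose basic variables are all positive satisfies $|\det\hat A_{\hat B}|\ge\chi^{-m}$.*

PROOF. Call a basis $B$ of $A$ *good* if $\|A_B^{-1}\|\le\chi$. A good basis has $|\det A_B|\ge\chi^{-m}$. Feasible bases are good, and if (1) is infeasible then all bases are good. If $Ax'=\tilde b$ and $x'$ is supported on a good basis, then
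$$e^Tx'\le\sqrt m\,\chi\|\tilde b\|<M. \tag{15}$$

*Part 1.* Suppose (1) is feasible. By (13) it has an optimal basis for the objective $\tilde b$. By (15), the two solutions of this basis extend to an optimal pair for (14) with $\tau=0$ and $x_0>0$. Complementary slackness then forces $\tau=0$ in every optimal solution. If (1) is infeasible, any nonnegative basic solution of $Ax=\tilde b$ shows, by (15), that the primal of (14) is feasible.

*Part 2.* Every set $S'\subseteq S$ of independent columns of $A$ extends to a good basis. This is clear if (1) is infeasible. Otherwise, by Part 1, the constraints in $S'$ are tight on a nonempty face of (1), and $S'$ extends to a basis of a vertex of that face.

Since $e^Tx=M$, it follows from (15) that the columns of $A_S$ are dependent. They become independent when a row of ones is appended, so the kernel is spanned by a vector $p$ with $e^Tp>0$. Suppose $p_i<0$ for some $i$, and choose $t>0$ with $x_i+tp_i=0$. Then $x'=x+tp$ has independent support and $e^Tx'>M$, contrary to (15).

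*Part 3.* If $0\in\hat B$, then $\hat B\setminus\{0\}$ is a feasible basis of (1) with the same determinant up to sign. Otherwise Part 2 applies with $S=\hat B$. The cofactors of the last row of $\hat A_{\hat B}$ span the kernel of $A_S$, so no two have opposite signs. Hence $|\det\hat A_{\hat B}|$ is the sum of the absolute values of the $m\times m$ minors of $A_S$. One of these is the determinant of a good basis. ∎

A *trial* draws $(f,f_0)$ and runs Algorithm TIP on (14) for at most
$$C\,m\log(2m)\log(2n)\log(2n\chi)$$
iterations, where $C$ is a sufficiently large absolute constant. It *succeeds* if the algorithm halts.

**Lemma 12.** *Let the data be normalized, and let $\chi\ge\bar\chi_{A,c}$. A trial succeeds with probability at least $1/4$. If (1) is feasible, a successful trial gives $\tau=0$ and an optimal solution $x$ of (2) for the right-hand side $\tilde b$. If (1) is infeasible, it gives $\tau>0$, and $O(nm^2)$ more operations give $p\ge0$ with $Ap=0$ and $c^Tp>0$.*

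PROOF. By Lemma 11, problem (14) has an optimal solution for every draw. So Lemma 10 applies with $d=m+1$ and $L=\epsilon/m$. For (14) we have $R\le2$ and $\beta=M\le4m\chi$. Thus, with probability at least $1/2$,
$$\Lambda\le d\ln(16m\chi)+m\ln\chi+d\ln(12md^2/\epsilon)=O(m\log(2n\chi)).$$
In that case Theorem 2 and Markov's inequality show that the trial succeeds with probability at least $1/2$.

The feasible case follows from Part 1 of Lemma 11 and complementary slackness. In the infeasible case $\tau>0$, so $x_0=0$. Carathéodory's procedure shrinks the support of $x$ to independent columns of $\hat A$ and preserves optimality. Part 2 of Lemma 11 then gives $p$. Its support consists of tight constraints, so $c^Tp=p^T(A^Ty+\tau e)=\tau e^Tp>0$. ∎

## 8 Fixing constraints

A successful trial reveals a constraint that is tight for the true objective. The next lemma is a Tardos-type proximity statement that uses only feasible bases; compare [5, 10].

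**Lemma 13.** *Let (1) be feasible, let $b,\tilde b\in\operatorname{cone}(A)$, and suppose $\|A_B^{-1}\|\le\chi$ for every feasible basis $B$. Let $x$ be optimal for (2) with right-hand side $\tilde b$. If $x_i>\chi\|b-\tilde b\|$, then constraint $i$ is tight at every optimal solution of (1).*

PROOF. We may assume that constraint $i$ is slack at some feasible point. Obtain $c'$ from $c$ by adding $\alpha>0$ to $c_i$. For small $\alpha$, the system $A^Ty\ge c'$ is feasible, and every basis feasible for $c'$ is feasible for $c$.

Let $b_t=(1-t)\tilde b+tb$ for $t\in[0,1]$. Let $z(t)$ and $z'(t)$ be the optimal values for the data $(b_t,c)$ and $(b_t,c')$. The function $\psi=(z'-z)/\alpha$ is continuous.

For each $t$, an optimal basis for $(b_t,c')$ is also optimal for $(b_t,c)$. So $\psi(t)$ is the $i$th entry of the primal solution of this basis. Thus $\psi$ is a continuous selection from finitely many affine functions, whose slopes have absolute value at most $\chi\|b-\tilde b\|$.

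Finally, $z'(0)\ge c'^Tx=z(0)+\alpha x_i$, so $\psi(0)\ge x_i$. Therefore $\psi(1)>0$. Some optimal solution of (2) then has a positive $i$th entry, and complementary slackness applies. ∎

Given $b\in\operatorname{cone}(A)$ and a guess $\chi$, a *descent* repeats the following round until no variables remain.

1. If $b=0$, replace it by a nonzero column of $A$. Normalize the data.
2. Run trials until one succeeds. If it has $\tau>0$, attempt to compute the certificate of Lemma 12, and stop.
3. Choose $i$ maximizing $x_i\|a_i\|$, record it, and eliminate one variable by imposing $a_i^Ty=c_i$.

**Lemma 14.** *Let (1) and (2) be feasible, and let $\chi\ge\bar\chi_{A,c}$. A descent uses at most $4m$ trials in expectation. The recorded indices form a basis $B$ such that $y^B$ is optimal for (1).*

PROOF. When $b=0$ every feasible point is optimal, so the replacement in Step 1 can only shrink the optimal set, and it leaves that set nonempty.

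By (13), $\sum_jx_j\|a_j\|\ge\|\tilde b\|\ge3/4$. The chosen index therefore has $a_i\ne0$ and
$$x_i\ge\frac3{4n}>\chi\|b-\tilde b\|.$$
By Lemmas 12 and 13, Step 3 leaves the optimal set unchanged.

The new matrix and objective are $Q^TA$ and $Q^Tb$, where the columns of $Q$ form a basis of $a_i^\perp$. So the objective stays in the cone of the columns. If $B'$ is a feasible basis of the new problem, then $B'\cup\{i\}$ is a feasible basis of the old one. The new tableau is the old tableau with row $i$ deleted. Hence $\chi$ remains a valid guess, and induction applies. ∎

We now reach the main results.

**Theorem 3.** *There is a randomized algorithm that, given real $A,b,c$ for which (2) is feasible, returns an optimal basis or a certificate that (1) is infeasible. Its answer is always correct. Its expected number of iterations is*
$$O\big(m^2\log(2m)\log(2n)\log(2n\bar\chi_{A,c})\big),$$
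*and its total work is $O(nm^2+n\log n)$ operations per iteration. It need not know $\bar\chi_{A,c}$.*

PROOF. First suppose that a guess $\chi\ge\bar\chi_{A,c}$ is given, and run a descent. If (1) is infeasible, the first round produces a certificate. Otherwise we obtain an optimal vertex. Let $Z$ be the set of constraints tight there, so that $b\in\operatorname{cone}(A_Z)$.

The vertex may be degenerate, so an optimal basis must still be selected from $Z$. Draw $c'$ uniformly from $[-1,0]^Z$ and run a second descent on
$$\text{minimize } b^Ty\quad\text{subject to } A_Z^Ty\ge c'.$$
This problem is feasible. All its bases are feasible bases of (1), so $\chi$ is a valid guess for it. With probability one, no point makes more than $m$ of its constraints tight. The basis $B\subseteq Z$ found by the descent then satisfies $A_B^{-1}b\ge0$ by complementary slackness. It is an optimal basis of (1).

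The two descents need at most $8m$ trials in expectation. With probability at least $3/4$ they finish within $32m$ trials.

To dispense with $\chi$ we use repeated squaring, a device credited to Renegar in [18]. For $j=0,1,\dots$, run the procedure above with $\chi=(2n)^{2^j}$ and at most $32m$ trials. Check its output directly against the original data. Go on to $j+1$ if there is no output or the check fails.

Stage $j$ takes $O(2^jm^2\log(2m)\log^2(2n))$ iterations. The first stage $j_0$ with a valid guess has $2^{j_0}\log(2n)\le2\log(2n\bar\chi_{A,c})$. Stage $j_0+t$ is reached with probability at most $4^{-t}$. Summing the two geometric series gives the bound. The work outside Algorithm TIP is $O(nm^2)$ per trial. ∎

**Theorem 4.** *Let $A$ be any real $m\times n$ matrix of rank $m$, with $k=\min(m,n-m)\ge1$, and let $b,c$ be arbitrary real vectors. There is a randomized algorithm that decides the feasibility of (1) and of (2), and returns an optimal basis when both are feasible. Its answer is always correct. After $O(nm^2)$ operations of preprocessing, it takes an expected number of*
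$$O\big(k^2\log(2k)\log(2n)\log(2n\bar\chi^*_A)\big)$$
*iterations, at a cost of $O(nk^2+n\log n)$ operations each.*

PROOF. Replace $(A,c)$ by $(AD,Dc)$, with $D$ from Lemma 5. If $n-m<m$, use one tableau to eliminate $m$ variables from (2). This puts (2) in the form (1) with $n-m$ variables and exchanges the roles of the two problems. Bases are replaced by their complements, and the nonbasic parts of the tableaux by their negative transposes, so $\kappa$ is unchanged. We may thus assume $m=k$, with $\kappa$ at most the fifth power of the original $\bar\chi^*_A$.

Choose any basis $B$ and apply Theorem 3 to
$$\text{minimize } b^Ty\quad\text{subject to } A^Ty\ge0,\ \ -A_B^Ty\ge-e.$$
This problem is feasible, and the columns of its matrix generate $\mathbb R^m$ as a cone. By Farkas' lemma, its optimal value is zero exactly when (2) is feasible.

If (2) is feasible, apply Theorem 3 to (1). If not, apply it with $b=0$ to decide the feasibility of (1). All the matrices involved have the same $\kappa$ and at most $2n$ columns, so (8) gives the bound. ∎

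## 9 Integer data, flows and Markov decision problems

If $A$ is integral and its subdeterminants have absolute value at most $\Delta$, then $\kappa_A\le\Delta$ by Cramer's rule. Theorem 4 gives $\tilde O(k^2\log(2\Delta))$ expected iterations for all real $b$ and $c$. For uncapacitated minimum-cost flow, this is the square of the number of nodes up to logarithmic factors. The bound in [18, Section 10] is the number of arcs to the power $3.5$, times a logarithm.

For discounted Markov decision problems, a single run of Algorithm TIP is enough.

**Corollary 1.** *A Markov decision problem with $m$ states, $n$ state-action pairs, arbitrary real rewards and discount factor $\alpha\in[0,1)$ is solved exactly by Algorithm TIP in an expected number of*
$$O\Big(m\log(2m)\log(2n)\log\frac{2m}{1-\alpha}\Big)$$
*iterations.*

PROOF. The standard formulation minimizes $e^Ty$ subject to $y_{j(i)}-\alpha p_i^Ty\ge c_i$. Here action $i$ belongs to state $j(i)$ and has transition vector $p_i$ and reward $c_i$. Take $h=e/(1-\alpha)$, so that $\beta=m/(1-\alpha)$ and $R\le2$.

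An optimal policy with transition matrix $P$ gives an optimal basis with $A_B=I-\alpha P^T$. Its basic variables are $\sum_{t\ge0}(\alpha P^T)^te\ge e$, and $|\det A_B|\ge(1-\alpha)^m$. So $\Lambda\le m\ln(4m/(1-\alpha)^2)$, and Theorem 2 applies. ∎

For comparison, Ye's deterministic interior point method [19] takes $O(m^{1.5}\log(m/(1-\alpha)))$ iterations when each state has a bounded number of actions.

## 10 Conclusions

With randomization, an iteration bound that depends only on $A$ need not grow polynomially with the number of constraints. For solvable problems, it need not involve infeasible bases either. We made no attempt to optimize the constants. The following questions remain.

1. Can the same bounds be reached deterministically? The sample in the TLS step appears to be the hardest use of randomness to remove.
2. Each round of a descent restarts at $\theta=0$. Can the exponent of $m$ be lowered below 2 while the dependence on $n$ stays polylogarithmic?
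3. Our analysis assumes exact real arithmetic. We have not bounded the lengths of the numbers that occur on rational input.
4. Lemma 5 nearly minimizes $\bar\chi_{AD}$. Is there an equally cheap scaling that nearly minimizes $\bar\chi_{AD,Dc}$?
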